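\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

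\title{H\"older Exponents for Forward Stability of the Schur Form\\ under Perturbations Preserving the Gohberg-Kaashoek Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider perturbations of an $n\times n$ matrix that preserve its Gohberg-Kaashoek numbers. Each fixed Schur decomposition is forward stable with exact H\"older exponent $1/d$, where $d$ is the largest drop between consecutive Jordan block sizes at one eigenvalue. If one constant must serve all Schur decompositions, the exponent $1/(2d)$ always works, and the best exponent depending only on $n$ is $1/\max\{n,2n-6\}$. This sharpens, and in the second setting corrects, the exponent $1/n$ of Minenkova, Nitch-Griffin and Olshevsky. Within the same class we also find, for every matrix, the exact local H\"older exponent of the set of all Schur decompositions in the Hausdorff metric.
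\end{abstract}

\section{Introduction}

A \textit{Schur decomposition} of $A\in\C^{n\times n}$ is a pair $(U,T)$, with $U$ unitary and $T$ upper triangular, such that $A=UTU^*$. These pairs form a compact set $\cS(A)$. Forward stability of a decomposition $(U_0,T_0)$ of $A_0$ is measured, in the spectral norm, by
$$\rho(U_0,T_0;A)=\min_{(U,T)\in\cS(A)}\big(\|U-U_0\|+\|T-T_0\|\big).$$
This quantity need not tend to zero as $A\to A_0$ (see \cite{MNO1}), so the perturbations have to be restricted.

Let $m_1(A,\lambda)\ge m_2(A,\lambda)\ge\dots$ be the sizes of the Jordan blocks of $A$ at $\lambda\in\sigma(A)$, followed by zeros. The sums $m_j(A)=\sum_\lambda m_j(A,\lambda)$ are the \textit{Gohberg-Kaashoek (GK) numbers} \cite{GK}. We write $\cG$ for the set of matrices with the same GK numbers as $A_0$. The main theorem of Minenkova, Nitch-Griffin and Olshevsky \cite[Theorem 1.4]{MNO2} asserts that
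\begin{equation}\label{old}
\rho(U_0,T_0;A)\le K\|A-A_0\|^{1/n}\qquad\text{for }A\in\cG,\ \|A-A_0\|<\varepsilon,
\end{equation}
with $K$ and $\varepsilon$ depending on $A_0$ only.

What is the true exponent in \eqref{old}? The answer depends on whether $K$ may vary with the decomposition. In both cases it involves the \textit{drops} between block sizes. Put
$$d(\lambda)=\max_j\big(m_j(A_0,\lambda)-m_{j+1}(A_0,\lambda)\big),\qquad d=\max_{\lambda\in\sigma(A_0)}d(\lambda).$$
The drop from the smallest block to zero is included. Let $\sv(A)=\max_{\mu\in\sigma(A)}\dist(\mu,\sigma(A_0))$ be the spectral variation. Our first result says that a fixed decomposition moves only as much as the matrix and its eigenvalues force it to.

\begin{theorem}[Fixed decomposition. Exact forward exponent]\label{fixed}
Let $(U_0,T_0)\in\cS(A_0)$. There are $K,K',\varepsilon>0$, depending on $(U_0,T_0)$, such that every $A\in\cG$ with $\|A-A_0\|<\varepsilon$ satisfies
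$$K^{-1}\big(\|A-A_0\|+\sv(A)\big)\le\rho(U_0,T_0;A)\le K\big(\|A-A_0\|+\sv(A)\big)\le K'\|A-A_0\|^{1/d}.$$
For every $A_0$ and every $(U_0,T_0)$ the exponent $1/d$ is best possible.
\end{theorem}

We have $d<n$ unless $A_0$ has a single Jordan block. When $d=1$ the bound is Lipschitz, although the eigenvalues may split.

Can one constant serve all decompositions of $A_0$? It can, at the cost of at most a square root. For $k=1,2$ let $D_k=\max_\lambda D_k(\lambda)$, where
$$D_k(\lambda)=\begin{cases}d(\lambda)&\text{if $\lambda$ is semisimple or has at most $k$ Jordan blocks},\\ 2d(\lambda)&\text{otherwise}.\end{cases}$$
Thus $d\le D_2\le D_1\le 2d$.

\begin{theorem}[All decompositions. Uniform forward stability]\label{uniform}
There are $K,\varepsilon>0$, depending on $A_0$ only, such that
\begin{equation}\label{unif}
\rho(U_0,T_0;A)\le K\|A-A_0\|^{1/D_2}
\end{equation}
for all $(U_0,T_0)\in\cS(A_0)$ and all $A\in\cG$ with $\|A-A_0\|<\varepsilon$. Moreover:
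\begin{itemize}
\item[(a)] The exponent is best possible if $D_2=d$. It is also best possible if $D_2=2(m_j(A_0,\lambda)-m_{j+1}(A_0,\lambda))$ for some $\lambda$ and $j$ with $m_{j+2}(A_0,\lambda)>0$.
\item[(b)] The largest exponent for which a bound of this kind holds for every $A_0\in\C^{n\times n}$ is $1/\max\{n,2n-6\}$.
\end{itemize}
\end{theorem}

In particular, \eqref{old} with constants depending on $A_0$ only is true for $n\le6$ and fails for some $A_0$ in each dimension $n\ge7$. The proof in \cite{MNO2} relies on Lemma 4.2 of that paper, which would give finitely many classes of nilpotent triangular matrices under triangular similarity. There are infinitely many for $n\ge 6$ \cite{DM}. We use no result of \cite{MNO1,MNO2}.

If both matrices move and the whole sets of decompositions are compared, the exponent can again be found for every $A_0$. Let $\dist_H$ be the Hausdorff distance for the metric $\|U-U'\|+\|T-T'\|$.

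\begin{theorem}[Sets of decompositions. Exact H\"older exponent]\label{hausdorff}
There are $K,\varepsilon>0$, depending on $A_0$ only, such that all $A,A'\in\cG$ within $\varepsilon$ of $A_0$ satisfy
\begin{equation}\label{haus}
\dist_H(\cS(A),\cS(A'))\le K\|A-A'\|^{1/D_1}.
\end{equation}
For every $A_0$ the exponent is best possible, even when $A'=A_0$.
\end{theorem}

Here are the exponents for three nilpotent matrices. Those in the last three columns are exact.
\begin{center}
\begin{tabular}{c|c|c|c|c}
block sizes & $1/n$ & Theorem \ref{fixed} & Theorem \ref{uniform} & Theorem \ref{hausdorff}\\\hline
$4,3,2,1$ & $1/10$ & $1$ & $1/2$ & $1/2$\\
$5,2$ & $1/7$ & $1/3$ & $1/3$ & $1/6$\\
$5,1,1$ & $1/7$ & $1/4$ & $1/8$ & $1/8$
\end{tabular}
\end{center}

Besides \cite{MNO2}, the closest earlier work concerns the distance between lattices of invariant subspaces; see \cite[Chapter 16]{GLR}, and \cite{O89} for the role of the GK numbers. There subspaces are approximated one at a time, whereas a Schur decomposition needs nested approximations. Lipschitz bounds for perturbations that keep the full Jordan structure are in \cite{GLR,BOP,MNO2}. In Lie theory $\cG$ is known as a sheet \cite{BK,JR}, and the set of invariant flags of $A$ as a Grothendieck-Springer fiber. The dimension of these fibers is constant along a sheet (see \cite{HPR}), and Theorem \ref{hausdorff} is a metric counterpart of that fact.

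\medskip
{\bf Structure of the paper.}

Section 2 collects facts on invariant factors and gaps. Theorem \ref{fixed} is proved in Section 3. Section 4 proves \eqref{unif} and \eqref{haus}; its main tool is a square-root estimate for families of Lagrangian varieties. Section 5 contains the lower bounds that complete Theorems \ref{uniform} and \ref{hausdorff}.

\section{Auxiliary Results}

Throughout, $\cU$ is a small ball around $A_0$, which we shrink finitely many times. Unless stated otherwise, $K$ denotes constants that depend on $A_0$ only. We write $A-z$ for $A-zI$, and $|z|$ for the maximum norm of a vector.

\subsection{Stability of Invariant Factors}

Let $p_1(A),p_2(A),\dots$ be the monic invariant factors of $A$, so that $p_{j+1}(A)$ divides $p_j(A)$ and $\deg p_j(A)=m_j(A)$. Put
$$m_j=m_j(A_0),\qquad s=m_1,\qquad \kappa_i=\sum_j\min(m_j,i)\quad(0\le i\le s).$$
We call $z\in\C^s$ a \textit{spectral list} of $A\in\cG$ if $p_j(A)=\prod_{i\le m_j}(t-z_i)$ for all $j$. Equivalently, the $z_i$ with $m_{j+1}<i\le m_j$ are the roots of $p_j(A)/p_{j+1}(A)$. Two matrices with a common spectral list are similar.

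Part (i) of the next lemma is due to \cite{DT,MP}, and (ii) follows from \cite[Lemma 3.1]{JR}. We include a short proof based on the cyclic subspaces of \cite{MO}.

\begin{lemma}\label{factors}
{\rm(i)} For $A\in\cU$ and all $l$ we have $\sum_{j\le l}m_j(A)\ge\sum_{j\le l}m_j$.

{\rm(ii)} The coefficients of $p_j(A)$ are Lipschitz functions on $\cU\cap\cG$.

{\rm(iii)} Any $A,A'\in\cU\cap\cG$ have spectral lists $z,z'$ with $|z-z'|\le K\|A-A'\|^{1/d}$. If $A'=A_0$, then also $|z-z'|=\sv(A)$.
\end{lemma}

\begin{proof}
Let $v_1,v_2,\dots$ generate the cyclic summands of the rational canonical form of $A_0$. For $A\in\cU$ the vectors $A^iv_j$, $0\le i<m_j$, form a basis. Let $\cM_l$ be the $A$-invariant subspace generated by $v_1,\dots,v_l$. The restriction of $A$ to $\cM_l$ has at most $l$ nontrivial invariant factors, and they divide the corresponding factors of $A$. So its characteristic polynomial divides $p_1(A)\cdots p_l(A)$. Since $\dim\cM_l\ge m_1+\dots+m_l$, we get (i).

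If $A\in\cG$, equality holds. Then $A$ is block triangular in this basis, and its $l$th diagonal block has characteristic polynomial $p_l(A)$. The matrix of $A$ in this basis is analytic on $\cU$, which gives (ii).

By (ii), $p_j(A)/p_{j+1}(A)$ is Lipschitz too. At $A_0$ it is a product of pairwise coprime powers $(t-\lambda)^e$ with $e\le d$. By the implicit function theorem, nearby monic polynomials split analytically into monic factors of the same degrees. The roots of two monic polynomials of degree $e$, with bounded coefficients differing by at most $\eta$, can be matched within $K\eta^{1/e}$ \cite[Appendix A]{Os}. Matching factor by factor proves (iii). When $A'=A_0$, each eigenvalue of $A$ is matched with the nearest eigenvalue of $A_0$.
\end{proof}

The following test is a local form of the usual parametrization of sheets \cite{BK}.

\begin{lemma}\label{chain}
Let $A\in\cU$ and $z\in\C^s$. Then $A$ lies in $\cG$ and has spectral list $z$ if and only if there are subspaces $0=\cK_0\subset\dots\subset\cK_s=\C^n$ with $\dim\cK_i=\kappa_i$ and $(A-z_i)\cK_i\subset\cK_{i-1}$.
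\end{lemma}

\begin{proof}
Let $g_i=\prod_{l\le i}(t-z_l)$, and recall that $\dim\ker g_i(A)=\sum_j\deg\gcd(p_j(A),g_i)$. If $z$ is a spectral list, take $\cK_i=\ker g_i(A)$. Conversely, given the subspaces, we have $\cK_i\subset\ker g_i(A)$, and so
$$\kappa_i\le\sum_j\deg\gcd(p_j(A),g_i)\le\sum_j\min(m_j(A),i)=n-\max_{l\ge0}\sum_{j\le l}(m_j(A)-i)\le\kappa_i.$$
The last step uses Lemma \ref{factors}(i). Equality for all $i\le s$ shows that $(m_j(A))$ and $(m_j)$ have the same dual partition, so $A\in\cG$. Equality in the second inequality for $i=m_j$ gives $p_j(A)=g_{m_j}$.
\end{proof}

\subsection{Gaps and Flags}

The \textit{gap} between two subspaces is $\theta(\cM,\cN)=\|P_\cM-P_\cN\|$, where $P_\cM$ is the orthogonal projector. If the dimensions agree, it equals the largest distance from a unit vector of $\cM$ to $\cN$; see \cite[Chapter 13]{GLR} for background. In particular, $\theta(\cM,S\cM)\le\|S-I\|$ for invertible $S$.

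A \textit{flag} is a chain $\cF=(\cF_1\subset\dots\subset\cF_n)$ with $\dim\cF_l=l$; we set $\cF_0=0$. A \textit{basis of} $\cF$ is a basis whose first $l$ vectors span $\cF_l$ for each $l$. Put $\theta(\cF,\cF')=\max_l\theta(\cF_l,\cF'_l)$ and
$$\gamma(\cF,A)=\min_{\cF'\ A\text{-invariant}}\theta(\cF,\cF'),\qquad \Gamma(A',A)=\max_{\cF\ A'\text{-invariant}}\gamma(\cF,A).$$
The rank one projectors $P_{\cF_l}-P_{\cF_{l-1}}$ of two flags differ by at most $2\theta(\cF,\cF')$. Hence every orthonormal basis of $\cF$ is within $3\theta(\cF,\cF')$, vector by vector, of an orthonormal basis of $\cF'$. The unitary factors of Schur decompositions are exactly the orthonormal bases of invariant flags. So if $A,A'\in\cU$, $(U',T')\in\cS(A')$, and $\cF$ is the flag given by the columns of $U'$, then
\begin{equation}\label{flags}
\gamma(\cF,A)\le\rho(U',T';A)\le K\big(\gamma(\cF,A)+\|A-A'\|\big).
\end{equation}
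We may therefore work with flags. A fixed change of basis alters gaps by a bounded factor.

Let $M$ be close to a fixed matrix $M_0$ and have the same rank. Its nonzero singular values are then bounded below, so
\begin{equation}\label{rank}
\dist(x,\ker M)\le K(M_0)\|Mx\|.
\end{equation}
Thus the kernel of such $M$ is Lipschitz in $M$. By passing to adjoints, so is the image.

\begin{lemma}\label{similar}
If $A,B\in\cU\cap\cG$ are similar, then $\Gamma(B,A)\le K\|A-B\|$.
\end{lemma}

\begin{proof}
By Frobenius' formula for the commutant, the kernel of $X\mapsto AX-XB$ has dimension $\sum_j(2j-1)m_j$, as it does when $A=B=A_0$. Applying \eqref{rank} at $X=I$, we find $S$ with $AS=SB$ and $\|S-I\|\le K\|A-B\|<1$. This $S$ maps $B$-invariant flags to $A$-invariant flags.
\end{proof}

Finally, we separate the eigenvalues. For $\lambda\in\sigma(A_0)$ let $P_\lambda(A)$ be the Riesz projector of $A\in\cU$ for a small disc around $\lambda$. The matrix $S(A)=\sum_\lambda P_\lambda(A)P_\lambda(A_0)$ is analytic in $A$, and $S(A_0)=I$. Also $S(A)^{-1}AS(A)=\bigoplus_\lambda A_\lambda$, where $A_\lambda$ acts on $\im P_\lambda(A_0)$ and is analytic in $A$.

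\begin{lemma}\label{split}
For $A,A'\in\cU\cap\cG$ the GK numbers of $A_\lambda$ are $m_j(A_0,\lambda)$, and
$$\Gamma(A',A)\le K\big(\|A-A'\|+\max_\lambda\Gamma(A'_\lambda,A_\lambda)\big).$$
\end{lemma}

\begin{proof}
The $j$th GK number of $A_\lambda$ counts the roots of $p_j(A)$ near $\lambda$, so the first claim follows from Lemma \ref{factors}(ii). Let $\cF$ be $A'$-invariant. Each $S(A')^{-1}\cF_l$ is the direct sum of its intersections with the spaces $\im P_\lambda(A_0)$. For fixed $\lambda$ the distinct intersections form an $A'_\lambda$-invariant flag. Replace it by a nearest $A_\lambda$-invariant flag, form the corresponding direct sums, and apply $S(A)$.
\end{proof}

\section{A Fixed Decomposition and Forward Stability}

We begin with the perturbation that gives all our lower bounds.

\begin{example}\label{test}
Fix $\lambda$ and $j$ with $e=m_j(A_0,\lambda)-m_{j+1}(A_0,\lambda)>0$, and shift so that $\lambda=0$. Fix a Jordan basis. In each of the first $j$ chains $x_1,\dots,x_m$ at $0$, where $A_0x_i=x_{i-1}$ and $x_0=0$, add $\delta^ex_m$ to the image of $x_{m-e+1}$. Here $\delta>0$ is small. Call the result $A_\delta$.

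The span of each Jordan chain stays invariant. Each modified block is non-derogatory, with characteristic polynomial $t^{m-e}(t^e-\delta^e)$. So the first $j$ blocks at $0$ shrink by $e$, which keeps the sizes in order, and $e$ new eigenvalues appear, each with $j$ blocks of size one. Therefore
$$A_\delta\in\cG,\qquad\|A_\delta-A_0\|=\mathrm{const}\cdot\delta^e,\qquad\sv(A_\delta)=\delta.$$
\end{example}

For the upper bound we first move the eigenvalues without moving the flag, and then use a similarity close to the identity.

\begin{proof}[Proof of Theorem \ref{fixed}]
Let $(U,T)\in\cS(A)$. Comparing diagonals gives $\sv(A)\le\|T-T_0\|$. Also $\|A-A_0\|\le\|T-T_0\|+2\|A_0\|\|U-U_0\|$. This proves the first inequality.

Let $\cF$ be the flag of $U_0$. Fix a spectral list $z^0$ of $A_0$ and subspaces $\cK_i$ as in Lemma \ref{chain}. By the Bruhat decomposition there is a basis of $\C^n$ such that each $\cF_l$ and each $\cK_i$ is spanned by a subset of it. Let $E_i$ be the coordinate projector onto the basis vectors in $\cK_i\setminus\cK_{i-1}$. Take a spectral list $z$ of $A$ with $|z-z^0|=\sv(A)$, and put
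$$B=A_0+\sum_{i=1}^s(z_i-z_i^0)E_i.$$
Then $\cF$ is $B$-invariant and $(B-z_i)\cK_i\subset\cK_{i-1}$. Moreover, $\|B-A_0\|\le\sv(A)\sum_i\|E_i\|$, so $B\in\cU$ if $\varepsilon$ is small. By Lemma \ref{chain}, $B$ is similar to $A$. Lemma \ref{similar} gives
$$\gamma(\cF,A)\le K\Big(\|A-A_0\|+\sv(A)\sum_i\|E_i\|\Big),$$
and \eqref{flags} yields the second inequality. The third follows from Lemma \ref{factors}(iii). Finally, Example \ref{test} with $e=d$ has $\rho(U_0,T_0;A_\delta)\ge\delta$, so the exponent cannot be increased.
\end{proof}

\section{All Decompositions and Uniform Forward Stability}

The projectors $E_i$ need not stay bounded as $\cF$ varies, so a uniform bound needs another argument. The model case is the family of curves $xy=z$ in $\C^2$. Each point of one curve lies within $O(|z-z'|^{1/2})$ of any other, and on the total space $dy\wedge dx=dz\wedge dx/x$. The next lemma shows that an identity of this kind implies the square-root bound in any dimension, whatever the singularities. Such families of Lagrangian varieties were studied by Kashiwara \cite{Ka} and Ginzburg \cite{Gi}. What we need is a metric estimate for them.

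We use Bishop's theorem (\cite{Bi}; see \cite[\S15.5]{Ch}) in the following form. \textit{A sequence of algebraic sets $X_\nu\subset\C^k$ of pure dimension $e$ and bounded degree has a subsequence converging to a set that is empty or analytic of pure dimension $e$.} (The degree bound gives the required local bound on volumes.) Convergence means that each point of the limit is a limit of points of $X_\nu$, and that a compact set missing the limit misses $X_\nu$ for large $\nu$.

\begin{lemma}\label{root}
Let $W\subset\C^{2N}\times\C^s$ be an irreducible algebraic variety of dimension $N+s$, with coordinates $(y,z)$. Let $\omega$ be a constant symplectic form on $\C^{2N}$. Suppose that on a dense open subset of the regular part of $W$
$$\omega=\sum_{i=1}^s d\ell_i\wedge\frac{df_i}{f_i},$$
where the $\ell_i$ are linear forms in $z$ and the $f_i$ are polynomials not vanishing identically on $W$. Then there is $C$ such that for all $(y,z)\in W$ and $z'\in\C^s$ there is $(y',z')\in W$ with $|y'-y|\le C|z'-z|^{1/2}$.
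\end{lemma}

\begin{proof}
Suppose that the claim fails for $C=\nu$ at $(y_\nu,z_\nu)$ and $z'_\nu$, for $\nu=1,2,\dots$. Put $\tau_\nu=|z_\nu'-z_\nu|>0$, $v_\nu=(z_\nu'-z_\nu)/\tau_\nu$, and
$$W_\nu=\{(u,v):(y_\nu+\nu\tau_\nu^{1/2}u,\ z_\nu+\tau_\nu v)\in W\}.$$
Then $0\in W_\nu$, and
\begin{equation}\label{miss}
W_\nu\text{ has no point }(u,v_\nu)\text{ with }|u|\le1.
\end{equation}
If $f_{i\nu}$ denotes $f_i$ in the new coordinates, then on $W_\nu$
\begin{equation}\label{scaled}
\omega=\nu^{-2}\sum_i d\ell_i(v)\wedge\frac{df_{i\nu}}{f_{i\nu}},
\end{equation}
where $\omega$ is now taken in $u$. By continuity this holds at all regular points where no $f_{i\nu}$ vanishes. Passing to a subsequence, we may assume that $v_\nu\to v_*$ and that $W_\nu$ converges to an analytic set $W_\infty\ni0$ of pure dimension $e=N+s$.

\textit{Step 1. Local coverings.} Let $q\in W_\infty$, and let $\pi$ be a linear map onto $\C^e$ such that $q$ is isolated in its fiber in $W_\infty$. Use linear coordinates in which $\pi$ is the projection $\C^e\times\C^N\to\C^e$. There are arbitrarily small products of balls $\Omega'\times\Omega''$ centered at $q$ such that $W_\infty$ misses $\overline{\Omega'}\times\partial\Omega''$. For large $\nu$ the set $W_\nu$ misses it too, and meets $\Omega'\times\Omega''$. Hence
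\begin{equation}\label{cover}
\pi:W_\nu\cap(\Omega'\times\Omega'')\to\Omega'
\end{equation}
is a proper map of a nonempty analytic set of pure dimension $e$. It is therefore finite and surjective.

\textit{Step 2. The form $\omega$ vanishes on the regular part of $W_\infty$.} Let $q$ be a regular point and let $\pi$ be bijective on its tangent space. In Step 1 we can arrange that the part of $W_\infty$ in the closure of $\Omega'\times\Omega''$ is the image of a holomorphic section $\sigma$ of $\pi$.

For large $\nu$ the map $\pi|W_\nu$ is dominant, so it is locally biholomorphic at a generic point. Fix generators of the ideal of $W$ and write them in the coordinates of $W_\nu$. Some $N\times N$ minor $J_\nu$ of their Jacobian with respect to the variables in $\ker\pi$ is then not identically zero on $W_\nu$. Where $J_\nu\ne0$, the set $W_\nu$ is locally a graph over $\C^e$. The sets
$$X_\nu=W_\nu\cap\Big\{J_\nu\prod_i f_{i\nu}=0\Big\}$$
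are empty or of pure dimension $e-1$, and their degrees are bounded by B\'ezout's theorem. Along a further subsequence they converge to an analytic set $X_\infty\subset W_\infty$ of dimension less than $e$.

Take $\xi\in\Omega'$ with $\sigma(\xi)\notin X_\infty$; such points are dense. Choose a ball $\Omega_1\Subset\Omega'$ of radius $r$ around $\xi$ so that $\overline{\Omega_1}\times\overline{\Omega''}$ misses $X_\infty$. For large $\nu$ it misses $X_\nu$, so \eqref{cover} is an unbranched covering over $\Omega_1$. Let $\sigma_\nu$ be a holomorphic section of it. Then $\sigma_\nu\to\sigma$ uniformly on $\Omega_1$, and the derivatives at $\xi$ converge too.

We claim that the zero-free functions $g=f_{i\nu}\circ\sigma_\nu$ have $dg/g$ bounded at $\xi$, uniformly in $\nu$. Let $L$ be a complex line through $\xi$. The disc $\sigma_\nu(L\cap\Omega_1)$ lies in a one-dimensional irreducible component of $W_\nu\cap\pi^{-1}(L)$, whose degree is at most $\deg W$. So on $L\cap\Omega_1$ the function $g$ is constant or takes each value at most $Q=\deg W\cdot\deg f_i$ times. In either case the image of $\log g$ contains no disc of radius greater than $4Q$, since such a disc contains $Q+1$ points with the same exponential. By Bloch's theorem this image contains a disc of radius $cr|g'(\xi)/g(\xi)|$, with an absolute constant $c>0$. The claim follows.

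Now \eqref{scaled} gives $\sigma_\nu^*\omega=O(\nu^{-2})$ at $\xi$. Hence $\sigma^*\omega=0$ at $\xi$, and by density on all of $\Omega'$.

\textit{Step 3. The limit is a cylinder.} By Step 2, the tangent space at a regular point of $W_\infty$ projects onto an isotropic subspace of $\C^{2N}$, which has dimension at most $N$. The tangent space has dimension $N+s$, so it contains $0\times\C^s$. Thus, with each regular point $(u,v)$, the set $W_\infty$ contains an open piece of $\{u\}\times\C^s$, and by analyticity all of it. Regular points are dense. Hence $W_\infty=\Lambda\times\C^s$, where $\Lambda\ni0$ is analytic of pure dimension $N$.

Choose a linear surjection $\pi_0:\C^{2N}\to\C^N$ with $0$ isolated in $\Lambda\cap\ker\pi_0$. Apply Step 1 at $q=(0,v_*)$, with $\pi(u,v)=(\pi_0u,v)$ and a neighborhood on which $|u|<1$. For large $\nu$ we have $(0,v_\nu)\in\Omega'$. Surjectivity of \eqref{cover} now contradicts \eqref{miss}.
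\end{proof}

To apply this, we write a triangular matrix as a product $GH$ and read its spectral list from $HG$.

\begin{lemma}\label{half}
For $A,A'\in\cG$ close to $A_0$ we have $\Gamma(A',A)\le K\|A-A'\|^{1/(2d)}$.
\end{lemma}

\begin{proof}
Let $\fb$ be the space of upper triangular matrices. For the block sizes $\kappa_i-\kappa_{i-1}$, let $\fp$ and $\fn$ be the spaces of block upper triangular and strictly block upper triangular matrices. Let $Z(z)$ be block diagonal with blocks $z_iI$. Denote by $\mathbf B$ and $\mathbf P$ the groups of invertible elements of $\fb$ and $\fp$. For a permutation matrix $w$ put
$$W_w^\circ=\{(G,H,z):\ G\in\mathbf Bw\mathbf P,\ \ GH\in\fb,\ \ HG\in Z(z)+\fn\}.$$
We check that its closure $W_w$ satisfies the assumptions of Lemma \ref{root}, with $N=n^2$ and $\omega=\tr(dH\wedge dG)$.

Let $G=bwp$ with $b\in\mathbf B$, $p\in\mathbf P$, and put $M=pHbw$. Then $HG=p^{-1}Mp$ and $GH=b(wMw^{-1})b^{-1}$. So $W_w^\circ$ is parametrized by
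$$G=bwp,\qquad H=p^{-1}(Z(z)+Y)w^{-1}b^{-1},\qquad Y\in\fn\cap w^{-1}\fb w,\quad z\in\C^s,$$
and $W_w$ is an irreducible variety. The dimension of $\mathbf Bw\mathbf P$ is that of $w^{-1}\fb w+\fp$. This space is spanned by matrix units, and it omits exactly the transposes of the units in $\fn\cap w^{-1}\fb w$. Adding the dimension of the fiber over $G$, we get $\dim W_w=n^2+s$.

Let $I_i$ be the set of rows in which the first $\kappa_i$ columns of $w$ have a one. Let $f_i(G)$ be the minor of $G$ in these rows and columns, and let $p_{ll}$ be the diagonal blocks of $p$. Then
$$f_i(bwp)=\pm\prod_{k\in I_i}b_{kk}\prod_{l\le i}\det p_{ll}\ne0.$$
In terms of the parameters, with $I_0=\emptyset$ and $z_{s+1}=0$,
\begin{align*}
\tr(H\,dG)&=\tr\big(w(Z(z)+Y)w^{-1}\,b^{-1}db\big)+\tr\big((Z(z)+Y)\,dp\,p^{-1}\big)\\
&=\sum_i z_i\Big(\sum_{k\in I_i\setminus I_{i-1}}\frac{db_{kk}}{b_{kk}}+\frac{d\det p_{ii}}{\det p_{ii}}\Big)=\sum_i(z_i-z_{i+1})\frac{df_i}{f_i}.
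\end{align*}
The parametrization is a submersion over a dense open part of $W_w$, so the identity holds there. Its exterior derivative is the required formula for $\omega$. There are finitely many $w$, so one constant $C$ in Lemma \ref{root} serves them all.

Now take spectral lists $z,z'$ from Lemma \ref{factors}(iii). Let $\cF$ be an $A'$-invariant flag, given by $(U,T)\in\cS(A')$. By Lemma \ref{chain} there is a unitary $G$ with $G^*TG\in Z(z')+\fn$. Put $H=G^*T$. By the Bruhat decomposition, $(G,H,z')\in W_w^\circ$ for some $w$. Lemma \ref{root} provides $(G_1,H_1,z)\in W_w$ with
$$\|G_1-G\|+\|H_1-H\|\le K|z-z'|^{1/2}.$$
The conditions $G_1H_1\in\fb$ and $H_1G_1\in Z(z)+\fn$ persist on the closure, and $G_1$ is invertible because it is close to a unitary matrix.

Put $B=UG_1H_1U^*$. Then $\cF$ is $B$-invariant and $\|B-A'\|\le K|z-z'|^{1/2}$, so $B\in\cU$ when $A,A'$ are close enough to $A_0$. Since $B$ is similar to $H_1G_1$, Lemma \ref{chain} shows that it is similar to $A$. By Lemma \ref{similar},
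$$\gamma(\cF,A)\le K\big(\|A-A'\|+|z-z'|^{1/2}\big)\le K\|A-A'\|^{1/(2d)}.$$
\end{proof}

When there are few Jordan blocks, the square root is not needed.

\begin{lemma}\label{few}
Let $A_0$ be nilpotent, and let $A,A'\in\cG$ be close to $A_0$.

{\rm(i)} If $A_0=0$ or $A_0$ has one Jordan block, then $\Gamma(A',A)\le K(\|A-A'\|+|z-z'|)$, with $z,z'$ as in Lemma \ref{factors}(iii).

{\rm(ii)} If $A_0$ has at most two Jordan blocks, then $\Gamma(A_0,A)\le K(\|A-A_0\|+\sv(A))$.
\end{lemma}

\begin{proof}
(i) If $A_0=0$, then $\cG$ consists of scalar matrices. In the case of one block, $A$ and $A'$ are non-derogatory. After a simultaneous reordering of $z$ and $z'$, a given $A'$-invariant flag consists of the kernels of $\prod_{i\le l}(A'-z'_i)$. These products and the products $\prod_{i\le l}(A-z_i)$ are close to $A_0^l$ and have the same rank $n-l$. Apply \eqref{rank}.

(ii) Put $\eta=\|A-A_0\|+\sv(A)$. We use induction on $m_2$. The case $m_2=0$ follows from (i), or is trivial if $n=0$. Let $m_2>0$, and let $\mu$ be a root of $p_2(A)$. Both $A_0$ and $A-\mu$ have rank $n-2$, so their images $\cR_0$ and $\cR$ are within $K\eta$. The invariant factors of $A|\cR$ are $p_j(A)/(t-\mu)$, $j=1,2$. Identify $\cR$ with $\cR_0$ by orthogonal projection. Then $A|\cR$ is within $K\eta$ of $A_0|\cR_0$, has the same GK numbers $m_1-1,m_2-1$, and has spectral variation at most $\eta$.

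Let $\cF$ be $A_0$-invariant. The corresponding strictly triangular matrix has rank $n-2$, so some entry $(i,i+1)$ vanishes. Thus $A_0\cF_{i+1}\subset\cF_{i-1}$. Counting dimensions gives $A_0\cF_{i+1}=\cF_{i-1}$ and $\ker A_0\subset\cF_{i+1}$. Hence
$$\cH_l=\cF_l\quad(l\le i-1),\qquad\cH_l=A_0\cF_{l+2}\quad(l\ge i-1)$$
is an invariant flag in $\cR_0$, and $\cF_{l+2}$ is the preimage $A_0^{-1}\cH_l$ for $l\ge i-1$. By induction there is an $A$-invariant flag $\cH'$ in $\cR$ within $K\eta$ of $\cH$. Put
$$\cF'_l=\cH'_l\quad(l\le i-1),\qquad\cF'_{l+2}=(A-\mu)^{-1}\cH'_l\quad(l\ge i-1).$$
These subspaces are nested, $A$-invariant, and of the right dimensions. If $l\ge i-1$ and $x\in\cF'_{l+2}$ is a unit vector, then $\|A_0x-g\|\le K\eta$ for some $g\in\cH_l\subset\cR_0$. With $A_0^+$ the Moore-Penrose inverse, $x-A_0^+(A_0x-g)\in\cF_{l+2}$. So $\theta(\cF'_{l+2},\cF_{l+2})\le K\eta$.

Finally, $A$ acts as a scalar on $\cF'_{i+1}/\cF'_{i-1}$, so every intermediate subspace is invariant. Take a unit vector $u\in\cF_i$ orthogonal to $\cF_{i-1}$, and let $\cF'_i$ be spanned by $\cF'_{i-1}$ and $P_{\cF'_{i+1}}u$. Then $\theta(\cF,\cF')\le K\eta$.
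\end{proof}

\begin{proof}[Proof of \eqref{unif} and \eqref{haus}]
By \eqref{flags} and Lemma \ref{split} it suffices to bound $\Gamma(A'_\lambda,A_\lambda)$ for each $\lambda$. Lemma \ref{half}, applied on the root subspace of $\lambda$, gives the exponent $1/(2d(\lambda))$. Lemmas \ref{few} and \ref{factors}(iii) give $1/d(\lambda)$ if $\lambda$ is semisimple or has one block. They give it also if $\lambda$ has two blocks and $A'=A_0$. This proves \eqref{unif}, and \eqref{haus} follows by interchanging $A$ and $A'$.
\end{proof}

\section{Sharpness of the Uniform Exponents}

When is the square root really present? We use $A_\delta$ from Example \ref{test}, with $\lambda=0$, and put $a=\sqrt\delta$. Note that $\|A_\delta-A_0\|=O(a^2)$. In view of Theorem \ref{fixed}, a bad flag of $A_0$ has to move with $\delta$.

\begin{lemma}\label{three}
If $m_{j+2}(A_0,0)>0$ in Example \ref{test}, then $\Gamma(A_0,A_\delta)\ge c\sqrt\delta$ for some $c>0$ and all small $\delta$.
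\end{lemma}

\begin{proof}
Let $x_1,\dots,x_m$; $y_1,\dots,y_h$; $v_1,\dots,v_k$ be the chains numbered $j$, $j+1$, $j+2$. Denote their spans by $\cX,\cY,\cV$. Here $m=h+e$, and $A_\delta=A_0$ on $\cY\oplus\cV$. List first all the other Jordan chains, and then
\begin{equation}\label{word}
x_1+ay_1,\ y_1,\ \dots,\ x_h+ay_h,\ y_h;\quad x_{h+1},\dots,x_{m-1};\quad v_1+ax_m,\ x_m,\ v_2,\dots,v_k.
\end{equation}
This is a basis of an $A_0$-invariant flag. Suppose that, along a sequence $\delta\to0$, some $A_\delta$-invariant flag lies within $o(a)$ of it. That flag has a basis within $o(a)$ of ours. The vectors corresponding to the other chains span a complement of $\cX\oplus\cY\oplus\cV$. Projecting the remaining vectors along this complement changes them by $o(a)$. We obtain a basis $u_1,u_2,\dots$ of an $A_\delta$-invariant flag $\cF'$ in $\cX\oplus\cY\oplus\cV$, within $o(a)$ of \eqref{word}. From now on we work in this space.

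The matrix $T$ of $A_\delta$ in the basis $(u_l)$ is upper triangular. It differs by $o(a)$ from the matrix of $A_0$ in the basis \eqref{word}. Its diagonal entries are $\delta\zeta_l$, where each $\zeta_l$ is zero or an $e$th root of unity. We may assume that the $\zeta_l$ are constant along the sequence. Exactly $2h+k$ of them vanish. We show that the first $2h$ and the last $k+1$ vanish, which is a contradiction.

\textit{The first $2h$ entries.} Use the basis $a^lu_l$ of $\cF'_{2h}$. In it $A_\delta/\delta$ has entries $a^{l'-l-2}T_{ll'}$, so it converges to the matrix $L$ given by
$$L\mathbf e_l=\zeta_l\mathbf e_l+\mathbf e_{l-2}\qquad(\mathbf e_0=\mathbf e_{-1}=0).$$
The projection onto $\cY$ along $\cX\oplus\cV$ commutes with $A_\delta$. It sends $u_{2i}$ to $y_i+o(a)$ and $u_{2h-1}$ to $ay_h+o(a)$. So its kernel $\cN$ in $\cF'_{2h}$ is an invariant subspace of dimension $h$ containing $A_\delta^h\cF'_{2h}$. It also contains a vector
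$$u_{2h-1}-au_{2h}+\sum_{i\le h}o(a)u_{2i}.$$
After multiplication by $a^{2h-1}$, the coordinates of this vector tend to $\mathbf e_{2h-1}-\mathbf e_{2h}$. Along a subsequence, $\cN$ therefore converges in these coordinates to an $L$-invariant subspace $\cN_\infty$ of dimension $h$ that contains $\im L^h$ and $\mathbf e_{2h-1}-\mathbf e_{2h}$.

Put $f=\prod_{i\le h}(t-\zeta_{2i-1})$ and $g=\prod_{i\le h}(t-\zeta_{2i})$. Then $L$ is multiplication by $t$ on $\C[t]/(f)\oplus\C[t]/(g)$, and $\mathbf e_{2h-1}-\mathbf e_{2h}$ is the element $(1,-1)$. It generates a subspace of dimension $\deg\operatorname{lcm}(f,g)$. Hence $f=g$, the element $(1,-1)$ generates $\cN_\infty$, and the quotient by $\cN_\infty$ is $\C[t]/(f)$. This quotient is annihilated by $t^h$. So $f=g=t^h$.

\textit{The last $k+1$ entries.} Call them $\zeta'_0,\dots,\zeta'_k$. Pass to the quotient by the span of all but the last $k+1$ vectors $u_l$, and let $w_0,\dots,w_k$ be the images of those last vectors. Use the basis consisting of $w_0$, $aw_1$, and $a^{2i-2}w_i$ for $2\le i\le k$, with coordinate vectors now numbered $\mathbf e_0,\dots,\mathbf e_k$. Since $v_1=(v_1+ax_m)-ax_m$, the operator $A_\delta/\delta$ converges to $L'$, where
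$$L'\mathbf e_0=\zeta'_0\mathbf e_0,\quad L'\mathbf e_1=\zeta'_1\mathbf e_1,\quad L'\mathbf e_2=\zeta'_2\mathbf e_2+\mathbf e_0-\mathbf e_1,\quad L'\mathbf e_i=\zeta'_i\mathbf e_i+\mathbf e_{i-1}\ \ (i\ge3).$$
We have $A_\delta^kv_k=0$. If $k=1$, the coordinates of $v_1$ tend to $\mathbf e_0-\mathbf e_1$, so $L'(\mathbf e_0-\mathbf e_1)=0$. If $k\ge2$, those of $a^{2k-2}v_k$ tend to $\mathbf e_k$, so $(L')^k\mathbf e_k=0$. This gives in turn $\zeta'_k=0,\dots,\zeta'_2=0$, and again $L'(\mathbf e_0-\mathbf e_1)=0$. In both cases $\zeta'_0=\zeta'_1=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
The bound \eqref{unif} was proved in Section 4. If $D_2=d$, it is sharp by Theorem \ref{fixed}. In the second case of (a), Lemma \ref{three} and \eqref{flags} give decompositions of $A_0$ with $\rho\ge c\sqrt\delta$, while $\|A_\delta-A_0\|^{1/D_2}$ is a constant multiple of $\sqrt\delta$.

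For (b), note that $d(\lambda)\le n$ always. Let $\lambda$ have at least three blocks. Its first drop is at most $(n-2)-1$. Every other drop is at most $m_2(A_0,\lambda)\le n/2$. Hence $D_2\le\max\{n,2n-6\}$. By (a), the exponent $1/n$ is exact for a single Jordan block, and for $n\ge4$ the exponent $1/(2n-6)$ is exact for a nilpotent matrix with blocks $n-2,1,1$.
\end{proof}

For the Hausdorff distance, two blocks are already enough.

\begin{proof}[Proof of Theorem \ref{hausdorff}]
The bound \eqref{haus} was proved in Section 4. If $D_1=d$, it is sharp by Theorem \ref{fixed}. Otherwise $D_1=2d(\lambda)$ for a non-semisimple eigenvalue with $r\ge2$ blocks, say $\lambda=0$. In Example \ref{test} take the least $j$ whose drop is $e=d(\lambda)$. By \eqref{flags} it suffices to prove $\Gamma(A_\delta,A_0)\ge ca$.

We select two chains $x_1,\dots,x_m$ and $y_1,\dots,y_h$, with spans $\cX$ and $\cY$, and two numbers $\alpha,\beta$. If $j<r$, take the chains $j$ and $j+1$, with $\alpha=0$ and $\beta=\delta$. If $j=r$, then $e\ge2$, since otherwise all earlier drops vanish and $\lambda$ is semisimple. In this case take the chains $r-1$ and $r$, with $\alpha=\delta$ and $\beta=\delta\exp(2\pi\mathrm i/e)$. In both cases $\alpha$ is an eigenvalue of $A_\delta$ on $\cX$ and on $\cY$, $\beta$ is an eigenvalue on $\cX$, and $\beta-\alpha$ is a fixed nonzero multiple of $\delta$.

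Order the eigenvalues $\alpha_i$ of $A_\delta|\cX$ so that $\alpha_1=\alpha$ and $\alpha_2=\beta$. Put $x'_m=x_m$ and $x'_{i-1}=(A_\delta-\alpha_i)x'_i$. Then $x'_i=x_i+O(\delta)$ and $x'_0=0$. Treat every other chain in the same way, putting $\alpha$ last on $\cY$. List first the modified chains other than these two, and then
$$y'_1,\dots,y'_{h-1},\quad x'_1+ay'_h,\quad y'_h-\frac{\beta-\alpha}{a}x'_2,\quad x'_2,\dots,x'_m.$$
Modulo $y'_1,\dots,y'_{h-1}$, the vectors $x'_1+ay'_h$ and $x'_1+(\beta-\alpha)x'_2$ are eigenvectors for $\alpha$ and $\beta$. They span the same plane as the two middle vectors of the list. So the list is a basis of an $A_\delta$-invariant flag.

This basis is the image under some $S=I+O(a)$ of the Jordan basis, ordered so as to end with $y_1,\dots,y_{h-1},x_1,y_h,x_2,\dots,x_m$. The triangular matrix $S^{-1}A_\delta S$ has the diagonal entry $\beta$ in the position of $y_h$.

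Let $P$ be the projector onto $\cY$ along the other chains. It commutes with $A_0$ and $A_\delta$. For $B$ commuting with $P$ put $\Phi(B,S)=\tr P(S^{-1}BS-B)$. Reading off the diagonal gives $\Phi(A_\delta,S)=\beta-\alpha$. On the other hand, $S^{-1}BS-B=S^{-1}[B,S-I]$ and $\tr P[B,S-I]=0$, so
\begin{equation}\label{quad}
\Phi(B,S)=\tr\big(P(S^{-1}-I)[B,S-I]\big).
\end{equation}
Suppose that, along a sequence $\delta\to0$, an $A_0$-invariant flag lies within $o(a)$ of our flag. Then $S_0^{-1}A_0S_0$ is triangular for some $S_0=S+o(a)$. Its diagonal entries in the positions of the $y_i$ are eigenvalues of $A_0$ tending to $0$, so they eventually vanish. Hence $\Phi(A_0,S_0)=0$. But \eqref{quad} gives $\Phi(A_\delta,S)-\Phi(A_0,S_0)=o(a^2)$. Thus $\beta-\alpha=o(\delta)$, a contradiction.
\end{proof}

\begin{remark}
For matrices not covered by Theorem \ref{uniform}(a), such as a nilpotent matrix with blocks $2,2,2$, we have not determined the best uniform forward exponent. Our results place it between $1/D_2$ and $1/d$.
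\end{remark}

Thus, among perturbations with the same GK numbers, the exponents for a fixed Schur decomposition and for the set of all decompositions are known for every matrix, and the worst uniform forward exponent is known in every dimension.

\end{document}
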